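# Perceptual adjustment queries and an exact per-person query threshold for populations of low-rank metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metric learning from perceptual adjustment queries (PAQs) when no two people need share a metric. Each person attends to a private subspace of $\mathbb R^d$ of dimension at most $r$, and the region that they perceive as similar may change from one query to the next. We prove that $r$ PAQs per person determine the population distribution of these subspaces, whatever the dimension $d$ and the shapes of the regions. When people use Mahalanobis metrics, $r$ PAQs determine the entire distribution of metrics up to scale, under arbitrary miscalibration and query-independent noise. For $d\ge 2r$, both statements fail with $r-1$ queries, even noiseless adaptive ones. We also give an estimator of the subspace distribution that is minimax optimal up to a logarithmic factor, and a spectral estimator of its mean that needs a number of people linear in $d$.

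## 1 Introduction

How many questions must we ask each person to learn how a population perceives similarity? People attend to different features of the same items [3], so there is often no single metric to be learned. A practitioner who collects similarity judgments has two standard options.

The first is to *personalize*, by estimating a separate metric for each person. This respects individual differences, but a rank-$r$ metric on $\mathbb R^d$ has about $rd$ parameters, far more than one person can supply when $d$ is large. The second is to *pool*, by fitting one metric to everyone. This asks little of each person, but it erases the differences between them. Both options must also cope with thresholds that vary across people and over time.

Xu, McRae, Wang, Davenport and Pananjady [22] introduced the *perceptual adjustment query* (PAQ), in which a user moves a slider until an item stops looking similar to a reference. They showed how to estimate a low-rank Mahalanobis metric from such responses. Their guarantee needs at least order $rd$ responses, all governed by the same metric and noise distribution. We remove this common structure and ask:

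> *If everyone has their own features, their own notion of similarity and their own drifting threshold, how many PAQs per person reveal the population?*

The answer is exactly $r$. Three responses say almost nothing about one person's three-dimensional subspace of $\mathbb R^{1000}$. Three responses from each of many people determine how these subspaces are distributed.

### 1.1 Is one response per person enough? A two-dimensional vignette

Consider two populations in the plane, and let $\theta$ be a uniformly random angle.

- **One feature each:** every user attends to one uniformly random direction, and notices a displacement of length $1$ along it.
- **Two features each:** every user measures Euclidean distance, and notices a displacement of length $1/|\cos\theta|$.

For any unit query direction, the response is distributed as $1/|\cos\theta|$ in both populations. No number of users, each answering once, can tell them apart.

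Now ask each user about two unit directions. In the first population, the joint law of the responses depends on the angle between the directions. In the second it does not, however the threshold changes between the queries. Our results show that $r$ responses resolve every such ambiguity at rank $r$.

### 1.2 Our contributions and organization

Section 2 presents a model with private subspaces and arbitrary similarity regions. Section 3 shows how $r$ responses give an exactly unbiased estimate of any smooth function of a user's subspace, although the regions are unknown. Section 4 states our results: identification from $r$ queries (Theorem 1), impossibility with fewer (Theorem 2), the minimax rate (Theorem 3), and a high-dimensional guarantee (Theorem 4). Section 5 discusses limitations, and Sections 6–9 contain the proofs.

### 1.3 Related work

**Metric learning.** Guarantees for one low-rank metric are known for triplets [14] and PAQs [22]. The multi-user models of [2, 20] allow individual ideal points but assume a shared metric, and [16] learns a distribution of ideal points under a known metric. Individual differences scaling [3] fits personal weights on shared axes from many judgments per person. We know of no earlier result that identifies an unrestricted distribution of low-rank metrics with a per-person budget independent of $d$.

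**Learning populations.** In linear and binary-choice models with random coefficients, one response per person can suffice [9], by arguments of Cramér–Wold type. These are the closest precedents for our case $r=1$. A nonparametric mixture of $K$ types is identified from $2K-1$ independent samples per person, and in general no fewer [19]. For a continuum of Bernoulli types, $k$ samples per person leave an error of order $1/k$ [17]. Our populations may have a continuum of types, and yet a finite budget leaves no error.

**Statistical techniques.** Separating functions of different linear projections by differential operators is classical [5]. Discarding lengths to remove unknown scales is the idea behind the angular Gaussian model [18]. Theorem 2(a) is an instance of the rank obstruction for Radon transforms on Grassmannians [10], which we prove directly. The lower bound in Theorem 3 follows the approach used for estimation under communication constraints [1].

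### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\operatorname{sp}Z$ for the column span of $Z$. For a subspace $V$, let $P_V$ be its orthogonal projector and $U$ a matrix whose columns are an orthonormal basis. The Grassmannian $\mathbb G_s$ of $s$-dimensional subspaces of $\mathbb R^d$ carries the uniform probability measure $dV$ and the distance $\|P_V-P_{V'}\|$. The associated Wasserstein distance is $W_1$. We set $D=r(d-r)=\dim\mathbb G_r$.

The Fourier transform is $\hat f(Z)=\int e^{-i\langle Z,A\rangle}f(A)\,dA$. A function $u$ on $\mathbb R^{r\times r}$ is *invariant* if $u(QY)=u(Y)$ for all orthogonal $Q$. We write $\partial$ for the matrix of operators $\partial/\partial Y_{jk}$.

## 2 Formal model

### 2.1 Users and their responses

Fix a reference item. A *user* consists of a subspace $V\subseteq\mathbb R^d$ with $1\le\dim V\le r$, and a sequence $K_1,K_2,\dots$ of bounded neighborhoods of the origin in $V$. During the user's $j$-th query, an item at displacement $x$ looks similar to the reference if $P_Vx\in K_j$. The response to a query vector $a$ is the first slider position at which similarity is lost:
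$$\gamma_j(a)=\inf\{t\ge0:\ tP_Va\notin K_j\}\in(0,\infty].$$
Thus $\gamma_j(a)=\gamma_j(P_Va)$, and $\gamma_j(ta)=\gamma_j(a)/t$ for $t>0$. Let $R$ be the supremum of $\|x\|$ over $K_1\cup\dots\cup K_r$.

### 2.2 Noise model

All noise and miscalibration is contained in the regions $K_j$. They need not be convex, symmetric or smooth, and they may depend on $V$ and on each other in any way. They do not depend on the query vectors. We name three special cases.

- A **Mahalanobis** user has a positive semidefinite matrix $\Sigma$ with range $V$, and thresholds $\xi_j>0$, such that $\gamma_j(a)^2=\xi_j/(a^\top\Sigma a)$. The model of [22] has a common $\Sigma$ and $\xi_j=y+\eta_j$ with i.i.d. bounded noise $\eta_j$. We allow any joint law of $(\Sigma,\xi_1,\xi_2,\dots)$.
- A **$\kappa$-round** user has $\dim V=r$, and each $K_j$ lies between the centered balls of radii $1/\kappa$ and $\kappa$ in $V$.
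- An **isotropic** user has $\dim V=r$ and $\gamma_j(a)=1/\|P_Va\|$. This is a noiseless, perfectly calibrated Mahalanobis user.

### 2.3 Populations

A *population* is a probability distribution over users, with responses jointly measurable in the user and the query. Surveyed users are independent draws from it. Two populations are **$k$-equivalent** if, for all $a_1,\dots,a_k$, they give the same law to $(\gamma_1(a_1),\dots,\gamma_k(a_k))$.

## 3 Methodology

### 3.1 Statistical estimation

Collect a user's queries as the columns of $A\in\mathbb R^{d\times r}$, and set
$$b(A)=\prod_{j=1}^r\mathbf 1\{\gamma_j(a_j)>1\}.$$
Then $b(A)=g(U^\top A)$ for an unknown indicator function $g$. For an integrable weight $\Psi$, let $\Psi^U$ be its marginal under the map $A\mapsto U^\top A$. Fubini's theorem gives the slice identities
$$\int\Psi(A)\,g(U^\top A)\,dA=\int\Psi^U g,\qquad \widehat{\Psi^U}(Y)=\hat\Psi(UY).\tag{1}$$

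A user therefore interacts only with frequencies $Z=UY$ whose columns lie in $V$. With $r$ columns, almost every such frequency *spans* $V$. Users with different subspaces occupy essentially disjoint sets of frequencies, so averaging over the population does not mix them.

The next proposition also removes the dependence on $g$. Let $\beta$ be the smallest integer exceeding $dr/2$, and let $H^\beta$ denote the Sobolev space.

**Proposition 1.** *Fix $d,r,\kappa$. There is a linear map $G\mapsto\Psi_G$, from smooth real functions on $\mathbb G_r$ to integrable real functions on $\mathbb R^{d\times r}$, that commutes with rotations and satisfies*
$$\int\Psi_G(A)\,b(A)\,dA=G(V)\quad\text{for every $\kappa$-round user.}\tag{2}$$
*Moreover, for a constant $C=C(d,r,\kappa)$ and all $m\ge1$,*
$$\int(1+\|A\|/m)^{2\beta}\,\Psi_G(A)^2\,dA\le C\big(\|G\|_{L^2}^2+m^{-2\beta}\|G\|_{H^\beta}^2\big).\tag{3}$$

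The proof is in Section 8.1. If $A$ is drawn from the density $q\propto(1+\|A\|)^{-2\beta}$, then $\Psi_G(A)b(A)/q(A)$ is unbiased for $G(V)$ and has bounded variance. Every smooth population average $\mathbb E\,G(V)$ is thus estimable from $n$ users at rate $n^{-1/2}$.

### 3.2 Algorithm

To estimate the whole law of $V$, we estimate many averages with one design. Assume $d\ge2r$ and set $m=\lceil n^{1/(2D)}\rceil$. The polynomials of degree at most $m$ in the entries of $P_V$ have an orthonormal basis $1,G_1,G_2,\dots$ of Laplace eigenfunctions (Lemma 3). Let $\lambda_l>0$ be the eigenvalue of $G_l$.

**Step 1: Querying against a random guess.** Let $w(A)=(1+\|A\|/m)^{-2\beta}$. For user $i$, draw a uniform $V_0\in\mathbb G_r$. Then draw $A_i$ from the density proportional to
$$w(A)\,\mathbf 1\{\|P_{V_0}A\|\le\kappa\sqrt r\}.$$
Ask the $r$ columns of $A_i$ and record $b_i=b(A_i)$. The marginal density $q$ of $A_i$ is positive everywhere because $d\ge2r$.

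**Step 2: Moment estimation.** Compute $\hat c_l=\frac1n\sum_{i=1}^n\Psi_{G_l}(A_i)\,b_i/q(A_i)$.

**Final estimator.** Solve the following convex program over probability measures on $\mathbb G_r$:
$$\hat\pi\in\arg\min_\mu\ \sum_l\lambda_l^{-1}\Big(\hat c_l-\int G_l\,d\mu\Big)^2.\tag{4}$$

## 4 Theoretical results

Our main result is that $r$ queries per person suffice.

**Theorem 1.** *Let $1\le r\le d$, and consider two $r$-equivalent populations.*

*(a) If $\mathbb E R^{r^2}<\infty$ in both, then $V$ has the same law in both. Moreover, so does the pair $(V,\gamma_1(a))$ for almost every $a$.*

*(b) If both consist of Mahalanobis users, then $\Sigma/\operatorname{tr}\Sigma$ has the same law in both. No moment condition is needed.*

One query fewer is not enough, even for ideal respondents.

**Theorem 2.** *Let $d\ge2r$. There is an absolute constant $c>0$ such that the following hold.*

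*(a) There are two $(r-1)$-equivalent populations of isotropic users with different laws of $V$.*

*(b) If $1\le k\le cr$, there are two $k$-equivalent populations of isotropic users whose laws of $V$ are at $W_1$-distance at least $c\sqrt r$.*

*In both cases, the populations remain indistinguishable when queries are chosen adaptively.*

We next determine how many users are needed.

**Theorem 3.** *Fix $r\ge1$, $d\ge\max\{2r,4\}$ and $\kappa>1$. Let $n\ge2$, and write $\pi$ for the law of $V$.*

*(a) For every population of $\kappa$-round users, the estimator (4) satisfies*
$$\mathbb E\,W_1(\hat\pi,\pi)\le C(d,r,\kappa)\,n^{-\frac1{2r(d-r)}}.$$

*(b) Fix any $k\ge1$. For every procedure that surveys $n$ users in turn, with $k$ adaptively chosen PAQs each, some population of $\kappa$-round Mahalanobis users has*
$$\mathbb E\,W_1(\hat\pi,\pi)\ge c(d,r,\kappa,k)\,(n\log^kn)^{-\frac1{2r(d-r)}}.$$

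The mean projector $M=\mathbb E P_V$ records how much attention each direction receives, with every person weighted equally. It can be learned without a curse of dimensionality.

**Theorem 4.** *For every $r,\kappa$ and $\varepsilon>0$, there are a constant $C$ and a finite list of pairs $(C_l,H_l)$ of $r\times r$ matrices, all independent of $d$, with the following property. Ask user $i$ the columns of $W_iC_{l_i}$, where $W_i\in\mathbb R^{d\times r}$ is standard Gaussian and $l_i$ is uniform. Set*
$$\hat M=\frac1n\sum_{i=1}^nb_i\big(W_iH_{l_i}W_i^\top-\operatorname{tr}(H_{l_i})I\big).$$
*If users are $\kappa$-round and $n\ge Cd$, then $\|\hat M-M\|_{\rm op}\le\varepsilon$ with probability at least $1-2e^{-d}$.*

Several features of these results deserve comment.

**Recovery of shapes.** Theorem 1(a) recovers the distribution of a response *conditional on* the subspace, although no individual's subspace is ever learned. In particular, if the region $K_1$ is a function of $V$, then its entire response function is recovered almost everywhere.

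**Sharpness of the threshold.** The diameter of $\mathbb G_r$ is $\sqrt{2r}$. Up to $cr$ queries per person, the worst-case ambiguity is therefore a constant fraction of the largest possible. At $r-1$ queries it is still positive, and at $r$ it is zero.

**Sample complexity.** If users disclosed their subspaces outright, the empirical distribution would converge at rate $n^{-1/D}$ [6]. Replacing full disclosure by $r$ miscalibrated responses essentially squares the number of users. No larger fixed budget, adaptivity or Mahalanobis assumption improves the exponent.

**Bounded sliders.** Identification does not rely on arbitrarily distant items. For polynomial $G$, Section 8.1 gives a weight satisfying (2) that is supported on $\|A\|\le2\kappa\sqrt r$. Items within this distance of the reference thus determine $\pi$ among $\kappa$-round populations.

**Binary responses.** The function $A\mapsto\mathbb E\,b(A)$ determines the joint law of the responses, by rescaling the columns. For open star-shaped regions, the factors of $b$ are answers to the question "is this item similar to the reference?". Our positive results therefore also hold for $r$ such binary queries per person.

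## 5 Discussion

The number of questions that each person must answer is set by the number of features that one person uses. It does not depend on the ambient dimension or on the diversity of the population.

Three limitations remain. We have not quantified the constants in Theorems 3 and 4, and they may be large. Theorem 1(b) comes without a rate. Finally, a user's similarity region may drift freely, but it may not react to earlier queries. Allowing such context effects is a natural next step.

## 6 Proof of Theorem 1

Call a quantity *determined* if it is the same for both populations. For functions, we mean equality almost everywhere.

### 6.1 Proof of part (a)

For $s\le r$ and $A\in\mathbb R^{d\times s}$, let $b_s(A)=\prod_{j\le s}\mathbf 1\{\gamma_j(a_j)>1\}$. For smooth $G$ on $\mathbb G_s$, define
$$F_s(A)=\mathbb E[b_s(A);\dim V\le s],\qquad F_s^G(A)=\mathbb E[G(V)b_s(A);\dim V=s].$$
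By hypothesis, $F_r$ is determined.

**Lemma 1.** *If $F_s$ is determined, then so is $F_s^G$ for every smooth $G$.*

We first finish the proof given the lemma. For each user, the $j$-th factor of $b_s$ equals $1$ once $a_j$ is small enough. Averaging over $a_s$ in a ball that shrinks to the origin therefore turns $F_s-F_s^{1}$ into $F_{s-1}$, by bounded convergence. By downward induction on $s$, every $F_s^G$ is determined.

Averaging over $a_2,\dots,a_s$ in the same way determines the function $a\mapsto\mathbb E[G(V);\gamma_1(a)>1,\dim V=s]$. Now replace $a$ by $ta$. For almost every $a$, the numbers
$$\mathbb E[G(V);\ \gamma_1(a)>t,\ \dim V=s]$$
are determined simultaneously for all $s$, all rational $t>0$, and a countable dense set of functions $G$. These numbers determine the law of $(V,\gamma_1(a))$. ∎

#### 6.1.1 Proof of Lemma 1

Let $\Phi$ be a Schwartz function on $\mathbb R^{d\times s}$. Choose smooth cutoffs $0\le\chi_l\le1$ that are compactly supported in the open set of rank-$s$ matrices and tend to $1$ pointwise there. Define Schwartz functions $\Psi_l$ by
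$$\hat\Psi_l(Z)=\chi_l(Z)\,G(\operatorname{sp}Z)\,\hat\Phi(Z).$$
Fix a user and write $b_s(A)=g(U^\top A)$.

If $\dim V<s$, then every matrix $UY$ has rank less than $s$. By (1), $\Psi_l^U=0$, and so $\int\Psi_lb_s=0$.

If $\dim V=s$, then $\operatorname{sp}(UY)=V$ for almost every $Y\in\mathbb R^{s\times s}$, and $|\hat g|\le\|g\|_{L^1}\le(2R)^{s^2}$. By (1), Parseval's identity and dominated convergence,
$$\int\Psi_lb_s=\frac{G(V)}{(2\pi)^{s^2}}\int\chi_l(UY)\,\hat\Phi(UY)\,\overline{\hat g(Y)}\,dY\ \longrightarrow\ G(V)\int\Phi\,b_s.$$
These terms are bounded by $C(\Phi,G)R^{s^2}$, which has finite expectation. Taking expectations gives $\int\Psi_lF_s\to\int\Phi F_s^G$. The left side is determined and $\Phi$ is arbitrary, which proves the lemma. ∎

### 6.2 Proof of part (b)

**Step 1: pass from responses to rescaled Gaussian samples.** Let $w_1,\dots,w_r$ be standard Gaussian vectors, independent of each other and of the user. Put $z_j=\xi_j^{-1/2}\Sigma^{1/2}w_j$. Then
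$$\mathbb E\exp\Big(i\sum_j\langle a_j,z_j\rangle\Big)=\mathbb E\exp\Big(-\frac12\sum_j\gamma_j(a_j)^{-2}\Big),$$
so the law of $(z_1,\dots,z_r)$ is determined. These vectors span $V$ almost surely. We may therefore condition on $\operatorname{rank}\Sigma=s$, an event of determined probability, and keep only $Z=[z_1,\dots,z_s]$. We will determine the conditional law of
$$\tilde\Sigma=\Sigma/(\xi_1\cdots\xi_s)^{1/s},$$
which suffices because $\tilde\Sigma/\operatorname{tr}\tilde\Sigma=\Sigma/\operatorname{tr}\Sigma$.

**Step 2: remove the miscalibration.** By Fubini's theorem, for almost every $B\in\mathbb R^{d\times s}$, the matrix $B^\top\Sigma B$ is almost surely positive definite in both populations. Fix such a $B$, and write $B^\top\Sigma B=LL^\top$ with $L$ lower triangular. Then
$$B^\top Z=LX\operatorname{diag}(\xi_1^{-1/2},\dots,\xi_s^{-1/2}),$$
where $X$ is a standard Gaussian $s\times s$ matrix independent of the user.

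For an $s\times s$ matrix $Y$, let $Y_{j,J}$ be the submatrix with rows $1,\dots,j$ and column set $J$. Define
$$\tau_j(Y)=\binom sj^{-1}\sum_{|J|=j}\log\big[(\det Y_{j,J})^2\big].$$
Write $\Delta_j$ for the $j$-th leading principal minor. Since $L$ is lower triangular, it multiplies each squared minor above by $\Delta_j(LL^\top)$. Also, each column belongs to a fraction $j/s$ of the sets $J$. Hence
$$\tau_j(B^\top Z)=\log\Delta_j(B^\top\tilde\Sigma B)+\tau_j(X),\qquad j=1,\dots,s.\tag{5}$$

Each $(\det X_{j,J})^2$ is distributed as a product of independent chi-square variables. Thus the vector $\tau(X)$ has a finite moment generating function near the origin. Its characteristic function is real analytic, and so is nonzero on a dense set. Dividing characteristic functions in (5) determines the joint law of the leading principal minors of $S=B^\top\tilde\Sigma B$.

**Step 3: pass from minors to eigenvalues.** Step 2 applies to $BQ$ for every orthogonal $Q$. It therefore determines the joint law of the leading principal minors of $Q^\top SQ$ for an independent Haar-distributed $Q$.

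In the notation of Fact 4, $e_\lambda(Q^\top SQ)$ is a function of these minors, and its modulus has mean $\mathbb E\varphi_0(S)\le1$. Thus $\mathbb E\varphi_\lambda(S)$ is determined for every $\lambda$. By Fact 4 and Fubini's theorem, $\mathbb Ef(S)$ is determined for every smooth, compactly supported, conjugation-invariant $f$. Hence the law of the eigenvalues of $S$ is determined, and so is
$$\mathbb E\exp\big(-\tfrac12\operatorname{tr}(B^\top\tilde\Sigma B)\big).$$
By continuity, this holds for every $B$. As a function of $B$, it is the characteristic function of $\tilde Z=\tilde\Sigma^{1/2}[w_1,\dots,w_s]$.

**Step 4: invert a Laplace transform.** Since $\operatorname{sp}\tilde Z=V$, the law of $V$ and the conditional law of $\tilde Z$ given $V$ are determined. Choose $U$ as a measurable function of $V$, and put $\Lambda=(U^\top\tilde\Sigma U)^{-1}$. The conditional density of $U^\top\tilde Z$ at $Y$ is
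$$(2\pi)^{-s^2/2}\,\mathbb E\big[(\det\Lambda)^{s/2}\exp\big(-\tfrac12\operatorname{tr}(\Lambda YY^\top)\big)\,\big|\,V\big].$$
This is finite and continuous at invertible $Y$, and $YY^\top$ ranges over the open cone of positive definite matrices. A Laplace transform on an open set determines its measure. Hence the conditional law of $\Lambda$ is determined, and so is the law of $\tilde\Sigma=U\Lambda^{-1}U^\top$. ∎

## 7 Proof of Theorem 2

We identify an isotropic population with its law on $\mathbb G_r$.

### 7.1 Proof of part (a)

Let $N\in\mathbb C^{d\times r}$ have columns $(e_{2j-1}+ie_{2j})/\sqrt2$, so that $N^\top N=0$. Define
$$h(V)=\det(N^\top P_VN)=\det(N^\top U)^2.$$
Then $|h|\le1$, and $h=2^{-r}$ at the span of $e_1,e_3,\dots,e_{2r-1}$.

Given $a_1,\dots,a_{r-1}$, choose a nonzero $z$ in the complex column span of $N$ with $a_j^\top z=0$ for all $j$. Extend it to a Hermitian-orthogonal basis $z,z_2,\dots,z_r$ of that span. Since $z^\top z=0$, the vectors $\operatorname{Re}z$ and $\operatorname{Im}z$ are orthogonal and of equal length. They are orthogonal to every $a_j$. They are also orthogonal to $z_2,\dots,z_r$, because $z^\top z_j=\bar z^\top z_j=0$.

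Let $O$ be a quarter turn in the plane of $\operatorname{Re}z$ and $\operatorname{Im}z$. It multiplies $z$ by $\pm i$ and fixes the vectors $a_j$ and $z_2,\dots,z_r$. Therefore
$$h(OV)=-h(V)\qquad\text{and}\qquad\|P_{OV}a_j\|=\|P_Va_j\|.$$
It follows that $(1\pm\operatorname{Re}h)\,dV$ are distinct probability measures. They do not depend on the queries, and $O$ exchanges them while preserving all $r-1$ responses. ∎

### 7.2 Proof of part (b)

We may take $d=2r$, by placing all subspaces in a fixed copy of $\mathbb R^{2r}$. Put $\delta(V,V')=\|P_V-P_{V'}\|/\sqrt{2r}$, so that $1-\delta^2=\operatorname{tr}(P_VP_{V'})/r$.

**Step 1: reduce to a random $k$-dimensional subspace.** Let $Z=P_V[w_1,\dots,w_k]$ with independent standard Gaussian $w_j$. Its span $E$ is a uniform $k$-dimensional subspace of $V$. Given $(V,E)$, the matrix $Z$ is a uniform orthonormal frame of $E$ times the square root of an independent Wishart matrix. Thus the law of $E$ determines the law of $Z$.

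The characteristic function of $Z$ at $[t_1a_1,\dots,t_ka_k]$ equals $\mathbb E\exp(-\frac12\sum_jt_j^2\|P_Va_j\|^2)$. By uniqueness of Laplace transforms, populations with the same law of $E$ are $k$-equivalent.

**Step 2: count dimensions.** If $V$ has density $f$, then $E$ has density $Tf(E)=\mathbb E f(P_E+Q)$, where $Q$ is a uniform rank-$(r-k)$ projector in $E^\perp$.

The tensor $\mathbb EQ^{\otimes j}$ is invariant under the orthogonal group of $E^\perp$. By Fact 1, it is a linear combination of index permutations of $(I-P_E)^{\otimes j}$, and by symmetry the coefficients can be chosen independently of $E$. Hence, if $f$ is a polynomial of degree at most $m$ in $P_V$, then $Tf$ is a polynomial of degree at most $2m$ in the $2rk$ entries of an orthonormal basis of $E$. These functions lie in a space of dimension at most
$$\binom{2m+2rk}{2rk}\le\Big(e+\frac{em}{rk}\Big)^{2rk}.\tag{6}$$

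**Step 3: construct the populations.** By Fact 5, for a small absolute $\epsilon>0$, there are at least $e^{r^2}$ subspaces $V_l$ at mutual $\delta$-distance at least $8\epsilon$. Also, a ball of radius $\epsilon$ has measure at least $(\epsilon/C_0)^{r^2}$.

Let $f_l$ be the probability density proportional to $(1-\delta(V,V_l)^2)^m$. Its mass beyond distance $2\epsilon$ from $V_l$ is at most
$$\Big(\frac{1-4\epsilon^2}{1-\epsilon^2}\Big)^m\Big(\frac{C_0}\epsilon\Big)^{r^2}\le\frac14,$$
provided $m=C_1r^2$ for a large absolute integer $C_1$.

When $k\le cr$ with $c$ small, the bound (6) is less than $e^{r^2}$. There is then a nontrivial relation $\sum_l\alpha_lTf_l=0$. Integrating it gives $\sum_l\alpha_l=0$, so we may scale the positive and negative parts $\alpha^\pm$ to have sum one.

The densities $\sum_l\alpha_l^\pm f_l$ define $k$-equivalent populations by Step 1. They place mass at least $3/4$, respectively, on two sets at $\delta$-distance at least $4\epsilon$. Any coupling puts mass at least $1/2$ on the product of these sets, so $W_1\ge2\epsilon\sqrt{2r}$. ∎

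### 7.3 Adaptive queries

We show by induction on $k$ that $k$-equivalent isotropic populations give the same law to every adaptive transcript of length $k$. Condition on the procedure's randomness, so that $a_1$ is fixed. The first response has the same law in both populations. For almost every value of this response, the two conditional populations give the same response law for all rational $a_2,\dots,a_k$. By continuity of $a\mapsto\|P_Va\|$, they are $(k-1)$-equivalent, and the induction hypothesis applies. Since users are independent, the same argument applies query by query to a survey of many users. ∎

## 8 Proof of Theorem 3

Constants in this section may depend on $d,r,\kappa$ and $k$. Let $\mathcal B$ be the closed ball of radius $\kappa\sqrt r$ in $\mathbb R^{r\times r}$. For a $\kappa$-round user, $b(A)=g(U^\top A)$, where
$$g(Y)=1\ \text{ if }\|Y\|<1/\kappa,\qquad g(Y)=0\ \text{ if }Y\notin\mathcal B.\tag{7}$$
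Fix a smooth radial probability density $\psi$ with compact support in $\{\|Y\|<1/\kappa\}$. Then $\int\psi g=1$ for every such user.

**Lemma 2.** *For every integer $p\ge1$, there is a smooth real invariant function $v_p$ with $\det(\partial)^{2p}v_p=\psi$.*

*Proof.* Fact 2 gives a smooth solution. The operator is real and commutes with the maps $Y\mapsto QY$. We may therefore take the real part and average over orthogonal $Q$. ∎

### 8.1 Proof of Proposition 1

Fix an even integer $p>2\beta$ and put $L=2\kappa\sqrt r$. Let $u$ be $v_p$ times a smooth radial cutoff that equals $1$ near $\mathcal B$ and is supported in $\{\|Y\|\le L\}$. Then $\omega=\det(\partial)^{2p}u$ agrees with $\psi$ on $\mathcal B$. By (7), $\int\omega g=1$. Since $p$ is even, $\hat\omega(Y)=\det(Y)^{2p}\hat u(Y)$.

**Step 1: extend $\hat u$ to $d\times r$ matrices.** The function $\hat u$ is entire and invariant, with $|\hat u(Y)|\le Ce^{L\|Y\|}$ for complex $Y$. By Fact 1, its homogeneous Taylor terms have the form $q_j(Y^\top Y)$ for polynomials $q_j$. Define $\theta(Z)=\sum_jq_j(Z^\top Z)$.

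For $Z\in\mathbb C^{d\times r}$, the Takagi factorization of $Z^\top Z$ gives $Y\in\mathbb C^{r\times r}$ with $Y^\top Y=Z^\top Z$ and $\|Y\|^2$ equal to the nuclear norm of $Z^\top Z$. In particular, $\|Y\|\le\|Z\|$. The series thus converges locally uniformly, and $\theta$ is entire with $|\theta(Z)|\le Ce^{L\|Z\|}$.

For real $Z$, we have $\theta(Z)=\hat u((Z^\top Z)^{1/2})$, which is real, even and rapidly decreasing. By Fact 3, $\theta$ is the Fourier transform of a smooth function supported in $\{\|A\|\le L\}$. In particular, $\theta$ is a Schwartz function.

**Step 2: define the weight.** Write $\Delta=\det(Z^\top Z)$. For $Z$ of full rank, set
$$\hat\Psi_G(Z)=\Delta^p\,G(\operatorname{sp}Z)\,\theta(Z),$$
and set $\hat\Psi_G=0$ elsewhere. This function is real and even, and the construction commutes with rotations.

The projector onto $\operatorname{sp}Z$ is $Z\operatorname{adj}(Z^\top Z)Z^\top/\Delta$. Its derivatives of order $j\ge1$ are polynomials divided by $\Delta^{2j}$. By the chain and product rules, for $|\alpha|\le\beta$,
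$$|\partial^\alpha\hat\Psi_G(Z)|\le\Delta^{p-2\beta}\,\eta(\|Z\|)\sum_{j\le|\alpha|}|\nabla^jG|(\operatorname{sp}Z),$$
where $\eta$ is bounded, rapidly decreasing and independent of $G$. Since $\Delta$ vanishes to second order on the rank-deficient matrices, $\hat\Psi_G$ is of class $C^\beta$ everywhere.

Under any radial density, $\operatorname{sp}Z$ is uniform on $\mathbb G_r$. Using $\Delta\le\|Z\|^{2r}$, squaring and integrating, we obtain $\|\hat\Psi_G\|_{H^t}\le C\|G\|_{H^t}$ for $t=0$ and $t=\beta$. Plancherel's theorem gives (3). Since $2\beta>dr$, the Cauchy–Schwarz inequality then shows that $\Psi_G$ is integrable.

**Step 3: verify unbiasedness.** For every $Y\in\mathbb R^{r\times r}$,
$$\hat\Psi_G(UY)=G(V)\det(Y)^{2p}\hat u(Y)=G(V)\,\hat\omega(Y).$$
By (1), $\int\Psi_Gb=G(V)\int\omega g=G(V)$, which is (2). ∎

If $G$ is a polynomial in $P_V$ and we take $p\ge\deg G$, then $\Delta^pG(\operatorname{sp}Z)$ is a polynomial in $Z$. In that case $\Psi_G$ is supported in $\{\|A\|\le L\}$, as claimed in Section 4.

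### 8.2 Proof of part (a)

Put $I_V(A)=\mathbf 1\{\|P_VA\|\le\kappa\sqrt r\}$. The design density is
$$q(A)=\frac{w(A)}{\mathcal Z}\int I_V(A)\,dV,\qquad \mathcal Z=\int w(A)I_V(A)\,dA\le Cm^D.$$
The bound on $\mathcal Z$ holds because $P_VA$ ranges over a fixed ball, the other component of $A$ has dimension $D$, and $2\beta>D$.

Let $c_l=\int G_l\,d\pi$ and $S=\sum_l\lambda_l^{-1}\Psi_{G_l}^2$. By (2), $\hat c_l$ is unbiased for $c_l$. Since $b\le I_V$,
$$n\,\mathbb E\sum_l\frac{(\hat c_l-c_l)^2}{\lambda_l}\le\mathbb E_{V\sim\pi}\int\frac{S(A)I_V(A)}{q(A)}\,dA.$$

Rotations act orthogonally on the span of the functions $G_l$ with a given eigenvalue. Hence $S$ is rotation invariant, as is $q$. The inner integral therefore does not depend on $V$, and we may replace $\pi$ by the uniform law. The right side becomes
$$\mathcal Z\int\frac Sw\le Cm^D\sum_l\lambda_l^{-1}\le Cm^{2D-2}.$$
Here we used (3) with $\|G_l\|_{H^\beta}\le Cm^\beta$, and Lemma 3 with $D\ge3$.

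The measure $\pi$ is feasible in (4). By the triangle inequality, the weighted moment error of $\hat\pi$ is at most twice that of $\hat c$. Lemma 3 now gives
$$\mathbb E\,W_1(\hat\pi,\pi)\le\frac Cm+\frac{Cm^{D-1}}{\sqrt n}\le Cn^{-1/(2D)}.\qquad∎$$

### 8.3 Proof of part (b)

**Step 1: build a family of populations.** Let $\gamma_j(a)=e^{\zeta_j}/\|P_Va\|$, where the $\zeta_j$ are uniform on $[-\log\kappa,\log\kappa]$ and independent of each other and of $V$. These users are Mahalanobis and $\kappa$-round.

For small $\epsilon$, choose balls $B_1^\pm,\dots,B_J^\pm$ of radius $\epsilon$ in $\mathbb G_r$, with $4\epsilon$-separated centers and $J\ge c\epsilon^{-D}$. They have equal measure, of order $\epsilon^D$. Put $h_l=\mathbf 1_{B_l^+}-\mathbf 1_{B_l^-}$. For $\sigma\in\{\pm1\}^J$, let $\pi_\sigma$ have density $1+\frac12\sum_l\sigma_lh_l$. Testing against a signed sum of the functions $(\epsilon-\text{distance to a center})_+$ shows that
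$$W_1(\pi_\sigma,\pi_{\sigma'})\ge c\,\epsilon^{D+1}\,\#\{l:\sigma_l\ne\sigma_l'\}.\tag{8}$$

**Step 2: bound the information from one user.** Fix a deterministic adaptive strategy. By homogeneity, we may take its queries to be unit vectors. The transcript $t=(\log\gamma_1,\dots,\log\gamma_k)$ lies almost surely in $[-\log\kappa,\infty)^k$. Its likelihood $\mathcal L(t\mid V)$ is a product of $k$ uniform densities, and so is bounded by a constant.

Let $p_\sigma(t)$ be the transcript density under $\pi_\sigma$, and let $p_0(t)=\int\mathcal L\,dV$. Then $p_\sigma\ge p_0/2$ and $\sum_l|\int h_l\mathcal L\,dV|\le p_0$. Write $\sigma^l$ for $\sigma$ with its $l$-th sign flipped. Bounding the Kullback–Leibler divergence by the chi-square divergence gives
$$\sum_l\mathrm{KL}(p_\sigma\|p_{\sigma^l})\le2\int\frac{\sum_l(\int h_l\mathcal L\,dV)^2}{p_0}\,dt\le2\int\max_l\Big|\int h_l\mathcal L\,dV\Big|\,dt.$$
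The last integrand is at most $\min\{C\epsilon^D,p_0(t)\}$.

Put $T=D\log(1/\epsilon)$. The box $[-\log\kappa,T]^k$ contributes at most $C\epsilon^DT^k$.

Outside the box, let $j$ be the first index with $t_j>T$. This forces $\|P_Va_j\|\le\kappa\epsilon^D$. For each fixed history $t_1,\dots,t_{j-1}$, the query $a_j$ is fixed, and this condition defines a set of subspaces of measure at most $C\epsilon^D$. The history has bounded likelihood and ranges over a box of volume at most $CT^{j-1}$. The total $p_0$-mass outside the box is therefore at most $C\epsilon^DT^k$. Hence
$$\sum_l\mathrm{KL}(p_\sigma\|p_{\sigma^l})\le C\epsilon^D\log^k(1/\epsilon).\tag{9}$$

**Step 3: apply Assouad's lemma.** The bound (9) holds for every strategy. By the chain rule, the corresponding sum for the whole survey is at most $n$ times this bound. The average over $l$ is then at most $Cn\epsilon^{2D}\log^k(1/\epsilon)$.

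Take $\epsilon=c(n\log^kn)^{-1/(2D)}$ with $c$ small. By Pinsker's and Jensen's inequalities, the average total variation distance between neighboring experiments is at most $1/2$. For uniform $\sigma$, every estimator of $\sigma$ therefore errs in at least $J/4$ coordinates on average. Apply this to the estimator that selects the $\pi_\sigma$ nearest to $\hat\pi$. By (8) and the triangle inequality, the average risk is at least $cJ\epsilon^{D+1}\ge c'\epsilon$. ∎

## 9 Proof of Theorem 4

**Step 1: compute the mean.** Fix a user, an invertible $r\times r$ matrix $C$ and a symmetric $r\times r$ matrix $H$. Let $W\in\mathbb R^{d\times r}$ be standard Gaussian, and put $X=U^\top W$. The component of $W$ orthogonal to $V$ is independent of $X$, so
$$\mathbb E\big[b(WC)(WHW^\top-\operatorname{tr}(H)I)\big]=U\,\mathbb E\big[g(XC)(XHX^\top-\operatorname{tr}(H)I)\big]\,U^\top.$$

Let $\phi_C$ be the density of $XC$. For a function $u=(u_{jk})$ with values in the symmetric matrices, define
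$$(\mathcal Du)_{st}=\sum_{j,k}\frac{\partial^2u_{jk}}{\partial Y_{sj}\,\partial Y_{tk}}.$$
Differentiating the Gaussian density shows that the inner expectation above equals $\int g\,\mathcal D(C^\top HC\,\phi_C)$. This user's term in $\hat M$ therefore has mean
$$U\Big(\int g\,\mathcal Du\Big)U^\top,\qquad\text{where $u$ is the average of the functions }C_l^\top H_lC_l\,\phi_{C_l}.\tag{10}$$
By choosing the list, we can make $u$ any finite linear combination of the densities $\phi_C$ with symmetric matrix coefficients.

**Step 2: choose the list.** Let $u^*=\operatorname{adj}(\partial^\top\partial)\,v_1$, with $v_1$ from Lemma 2. Its entries are smooth and invariant. The polynomial identity $Y\operatorname{adj}(Y^\top Y)Y^\top=\det(Y)^2I$ gives $\mathcal Du^*=\psi I$. Hence $\int g\,\mathcal Du^*=I$.

The closed linear span of the densities $\phi_C$ in $C^2(\mathcal B)$ contains $\exp(-\operatorname{tr}(Y^\top YN))$ for every positive definite $N$. Differentiating in $N$ and letting $N\to0$ shows that it contains every polynomial in $Y^\top Y$. By Fact 1, these are all the invariant polynomials. They are dense among smooth invariant functions, by polynomial approximation in $C^2(\mathcal B)$ followed by averaging over the orthogonal group.

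We may therefore choose $u$ with $\int_{\mathcal B}\|\mathcal Du-\mathcal Du^*\|_{\rm op}\le\varepsilon/2$. This choice depends only on $r,\kappa,\varepsilon$. By (7) and (10), $\|\mathbb E\hat M-M\|_{\rm op}\le\varepsilon/2$.

**Step 3: concentrate.** For a unit vector $x$, each summand of $x^\top\hat Mx$ is a bit times a quadratic polynomial in the $r$ standard Gaussian coordinates of $W_i^\top x$. Its sub-exponential norm is bounded independently of $d$. We apply Bernstein's inequality and a union bound over a $1/4$-net of size $9^d$, as in [22, Lemma 1]. With probability at least $1-2e^{-d}$,
$$\|\hat M-\mathbb E\hat M\|_{\rm op}\le C(r,\kappa,\varepsilon)\big(\sqrt{d/n}+d/n\big).$$
This is at most $\varepsilon/2$ once $n/d$ is large enough. ∎

## A Background and preliminary results

### A.1 Classical results

**Fact 1 (first fundamental theorem [21]).** A polynomial in the columns of $Y$ that is unchanged by all orthogonal maps $Y\mapsto QY$ is a polynomial in $Y^\top Y$. Equivalently, orthogonally invariant tensors of order $2j$ are linear combinations of index permutations of $I^{\otimes j}$.

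**Fact 2 (Malgrange–Ehrenpreis [12, Section 7.3]).** Every nonzero constant-coefficient differential operator $P$ has a fundamental solution. Hence $Pv=\psi$ has a smooth solution whenever $\psi$ is smooth and compactly supported.

**Fact 3 (Paley–Wiener [15, Chapter III]).** Suppose that $\theta$ is entire, square integrable on real arguments, and satisfies $|\theta(Z)|\le Ce^{L\|Z\|}$. Then it is the Fourier transform of a function supported in the ball of radius $L$.

**Fact 4 (spherical inversion [11, Chapter IV], [7, Chapter XIV]).** For a positive definite $s\times s$ matrix $S$ and $\lambda\in\mathbb R^s$, put $\Delta_0=1$ and
$$e_\lambda(S)=\prod_{j=1}^s\Big(\frac{\Delta_j(S)}{\Delta_{j-1}(S)}\Big)^{i\lambda_j+(2j-s-1)/4},\qquad\varphi_\lambda(S)=\int_{O(s)}e_\lambda(Q^\top SQ)\,dQ.$$
Then $\varphi_0\le1$. Every smooth, compactly supported function $f$ on the positive definite cone that is invariant under orthogonal conjugation has the form $f=\int c_f(\lambda)\varphi_\lambda\,d\lambda$, with $c_f$ integrable.

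**Fact 5 (Szarek's entropy bound; see [13]).** There are absolute constants $c_0,C_0>0$ such that, for $d=2r$ and $0<\epsilon\le1$, the $\epsilon$-covering number of $\mathbb G_r$ in the metric $\|P_V-P_{V'}\|/\sqrt{2r}$ lies between $(c_0/\epsilon)^{r^2}$ and $(C_0/\epsilon)^{r^2}$.

### A.2 Polynomials on the Grassmannian

**Lemma 3.** *Let $\mathcal H_m$ be the space of polynomials of degree at most $m$ in $P_V$, viewed as functions on $\mathbb G_r$. It has an orthonormal basis $1,G_1,G_2,\dots$ of Laplace eigenfunctions with $0<\lambda_l\le Cm^2$. If $D\ge3$, then $\sum_l\lambda_l^{-1}\le Cm^{D-2}$. For all probability measures $\mu,\nu$,*
$$W_1(\mu,\nu)\le\frac Cm+C\Big(\sum_l\lambda_l^{-1}\Big(\int G_l\,d(\mu-\nu)\Big)^2\Big)^{1/2}.$$
*The constants depend only on $d$ and $r$.*

*Proof.* The Laplacian is a constant multiple of the sum of squares of the generators of coordinate-plane rotations. Each generator preserves $\mathcal H_m$. It has norm at most $2m$ there, since elements of $\mathcal H_m$ are trigonometric polynomials of degree at most $2m$ along its orbits. This proves the first claim, and Weyl's law [4] then gives the second.

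Let $G$ be $1$-Lipschitz on $\mathbb G_r$, and extend it to a $1$-Lipschitz function on all symmetric matrices. Jackson's theorem [8] gives $G'\in\mathcal H_m$ with $\|G-G'\|_\infty\le C/m$. The orthogonal projection $\Pi$ onto $\mathcal H_m$ commutes with the Laplacian, so
$$\|\nabla G'\|_{L^2}\le\|\nabla\Pi G\|_{L^2}+Cm\|\Pi(G'-G)\|_{L^2}\le C.$$
Expand $G'$ in the basis and apply the Cauchy–Schwarz inequality to $\int G'\,d(\mu-\nu)$. Taking the supremum over $G$ gives the last claim by Kantorovich duality. ∎
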